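# Smoothed analysis of SUMT extrapolations for linear programs with a central starting point

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much linear algebra the logarithmic barrier SUMT needs on randomly perturbed linear programs. The program has $m$ inequalities and $n$ variables, with $n/m$ bounded away from 0 and 1. It is scaled so that a known point of the barrier trajectory has unit slacks. Its matrix is arbitrary with rows of norm at most one, and each entry receives Gaussian noise of standard deviation $\sigma\le1$. The objective is adjusted so that the starting point remains on the trajectory.**

**First, a safeguarded Shamanskii extrapolation reduces the barrier parameter from 1 to $\varepsilon$ with $O(\min\{\sqrt m,1/\sigma\}\log^{3/2}(m/\varepsilon))$ factorizations in expectation. Each factorization serves $O(\log^2m)$ solves.**

**Second, the factor $\min\{\sqrt m,1/\sigma\}$ is optimal up to logarithms for methods whose slacks stay within a factor $\log m$ of the trajectory. On some perturbed programs, Taylor extrapolations of any order need that many solves just to halve the parameter.**

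## I. Introduction

This paper deals with linear programs written as

$$\min_{x\in\mathbb R^n}\ -\mathbf 1^tAx\qquad\text{subject to } Ax\le\mathbf 1,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n$ and $\mathbf 1$ is the vector of ones. Any linear program with full column rank and a known point on its log barrier trajectory can be put in this form. One moves the origin to that point, divides each constraint by its slack, and rescales the objective.

SUMT [8] links successive barrier sub-problems by extrapolating along this trajectory. Dussault [6] argued that the factorization is the main expense, and should be reused for high order Taylor terms or for Shamanskii steps. He measured the benefit by the asymptotic order of convergence, as do the later studies [9], [13]. That measure says nothing about the total number of factorizations, which is our subject.

In the worst case, $O(\sqrt m)$ Newton steps halve the barrier parameter [14], and programs with many redundant constraints nearly attain this bound [4]. Far fewer steps are observed in practice. Mizuno, Todd and Ye [12] anticipated smaller counts from a heuristic randomness assumption.

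Rigorous probabilistic analyses have kept the factor $\sqrt m$. For Todd's Gaussian programs [18], Ye [19] obtained $O(\sqrt m\log m)$ iterations with high probability; see also [1]. The smoothed analyses [15], [5] replace the bit length by $\log(m/\sigma)$ and retain $\sqrt m$.

We determine, up to logarithms, what happens to this factor in the following model. Fix $\delta>0$ and let

$$A=\bar A+\sigma G,\qquad \delta m\le n\le(1-\delta)m,\qquad 0<\sigma\le 1.\tag{2}$$

The rows of $\bar A$ have norm at most one, and $G$ has independent standard normal entries. The polyhedron is perturbed as in Spielman and Teng [16]. Unlike [15], [5], we tie the objective to $A$ through (1), so the starting point remains available. The case $\bar A=0$ is one of Todd's models.

The answer is $\min\{\sqrt m,1/\sigma\}$. The transition occurs at $\sigma\approx n^{-1/2}$, where the noise in a row is as long as the row. Smaller noise leaves the worst case essentially intact. With larger noise, the dimension enters only through logarithms.

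Section II states the results, and Section III bounds the number of factorizations by a length of the trajectory. Section IV gives the main tool, a comparison between a Gaussian optimality system and a regularized system in which only the right hand side is random. We use it for the upper bound in Section V and for the lower bound in Section VI.

## II. The SUMT trajectory

### A. Log barrier

Let $s=\mathbf 1-Ax$ and $S=\operatorname{diag}(s)$. Products and quotients of vectors are componentwise. For $0<\rho\le1$, let $x(\rho)$ minimize

$$\phi(x,\rho)=-\mathbf 1^tAx-\rho\sum_i\log s_i .$$

Then $x(1)=0$. Along the trajectory put $y=\rho/s$, $a=\mathbf 1-s$ and $w=\mathbf 1-y$. The optimality conditions read

$$Ax=a=\mathbf 1-\frac{\rho}{\mathbf 1-w},\qquad A^tw=0.\tag{3}$$

Hence $a^tw=0$, which gives

$$\mathbf 1^ts+\mathbf 1^ty=m(1+\rho),\qquad \frac{\rho}{2m}\le s_i,\,y_i\le2m.\tag{4}$$

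Differentiating (3) shows that $u=\rho\dot s/s$ is the orthogonal projection of $\mathbf 1$ on the range of $S^{-1}A$, and that $\rho\dot y/y=\mathbf 1-u$. Both vectors have norm at most $\sqrt m$. We measure the trajectory by

$$\mathcal L(\varepsilon)=\int_\varepsilon^1\|u(\rho)\|_\infty\,\frac{d\rho}{\rho}.$$

### B. Main results

Arithmetic is exact throughout.

*Theorem 2.1:* Under (2), for every $\bar A$ and every $0<\varepsilon<1$,

$$\mathbb E\,\mathcal L(\varepsilon)\le C\min\{\sqrt m,1/\sigma\}\log^{3/2}(m/\varepsilon),$$

where $C$ depends only on $\delta$. The same bound holds for the expected number of factorizations of the algorithm of Section III. That algorithm makes $O(\log^2m)$ solves per factorization and returns a feasible point of (1) within $2m\varepsilon$ of the optimal value.

A continuous curve $(\hat x,\hat\rho)$ *follows the trajectory within a factor $\kappa$* if each slack of $\hat x$ always lies between $s_i(\hat\rho)/\kappa$ and $\kappa s_i(\hat\rho)$.

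*Theorem 2.2:* Let $m$ be large in terms of $\delta$, let $n$ and $\sigma$ be as in (2), and put

$$N=\big\lfloor\min\{\sqrt m,1/\sigma\}/\log^{12}m\big\rfloor .$$

There is an $\bar A$ for which, with probability at least $1-1/m$:

1) $\mathcal L(1/2)\ge N$;
2) if a curve follows the trajectory within a factor $\log m$ from $\hat\rho=1$ to $\hat\rho=1/2$, and $\hat x$ consists of polynomial arcs, then their degrees sum to at least $N$.

A Taylor predictor of order $k$ is an arc of degree $k$ and takes $k$ solves. A Newton correction is an arc of degree one. Part 2 therefore bounds the number of solves, whatever orders and step lengths are chosen. Conversely, $O(1+\mathcal L)$ chords always follow the trajectory within a factor two.

### C. Conventions

Scaling $A$ does not change the slacks. From now on we write $A=\bar A+G$, where the rows of $\bar A$ have norm at most $R=1/\sigma\ge1$.

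Unless stated otherwise, the constants $c$, $C$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $\delta$. The symbol $\Pi$ denotes an orthogonal projector.

Let $B=\bar B+G$ be $m\times n$ with $m-n\gtrsim m$. With probability $1-Ce^{-cm}$,

$$\|G\|\le3\sqrt m,\qquad\|Bp\|\gtrsim\|p\|\ \text{ for all }p.\tag{5}$$

The first bound is standard. For the second, the distance from a column to the span of the others is the norm of a shifted Gaussian vector of dimension greater than $m-n$. All these distances are therefore $\gtrsim\sqrt m$, and $\|Bp\|\gtrsim\sqrt m\,\|p\|_\infty$.

## III. Safeguarded Shamanskii extrapolations

We change the scheme of [6, Section VI] in two ways. The frozen Hessian is rescaled to the new parameter. The logarithm is also continued quadratically outside a box, a device taken from Liu and Sidford [11].

Let $\psi(t)=1/(1-t)$ for $|t|\le1/8$, extended affinely to a $C^1$ function on $\mathbb R$. Suppose that the slack $s$ of the current point $x$ satisfies

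$$\|s/s(\rho)-\mathbf 1\|\le1/500.\tag{6}$$

Factorize $H=A^tS^{-2}A$. For a trial value $\rho^+\in[\rho/2,\rho]$, start from $z^0=0$ and iterate

$$H(z^{j+1}-z^j)=A^t\big(\mathbf 1/\rho^+-S^{-1}\psi(S^{-1}Az^j)\big)$$

until $3^{1-j}\sqrt m\le10^{-3}$. The trial is *accepted* if $\|S^{-1}Az^j\|_\infty\le1/10$, and its result is $x+z^j$.

Each iteration first tries $\rho^+=\max\{\rho/2,\varepsilon\}$. If this is rejected, it bisects on $\log\rho^+$ between that value and $\rho$, keeping one accepted and one rejected end. It stops when the ends differ by at most $1/(24\sqrt m)$ and moves to the accepted one.

*Proposition 3.1:* For every $A$ of rank $n$, the algorithm started at $x=0$, $\rho=1$ maintains (6). It reaches $\rho=\varepsilon$ within $24\mathcal L(\varepsilon)+\log_2(1/\varepsilon)+1$ iterations, each using one factorization and $O(\log^2m)$ solves. The final objective error is at most $2m\varepsilon$.

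*Proof:* Since $|\psi'-1|\le1/3$, the iteration contracts by $1/3$ in the norm $\|z\|_H=\|S^{-1}Az\|$. By (3),

$$\|z^1\|_H\le\|(\rho/\rho^+)s/s(\rho)-\mathbf 1\|\le2\sqrt m .$$

The last iterate is thus within $10^{-3}$ of the fixed point $z^*$.

If the trial is accepted, then $\|S^{-1}Az^*\|_\infty<1/8$. The fixed point equation then says $x+z^*=x(\rho^+)$, and (6) holds at the result.

If the trajectory has length at most $1/12$ between $\rho^+$ and $\rho$, then $\|s(\rho^+)/s-\mathbf 1\|_\infty\le0.09$. In this case $x(\rho^+)-x$ is the fixed point and the trial is accepted. The length between the two final ends of a bisection is at most $1/24$, so an iteration that bisects covers length at least $1/24$. Any other iteration halves $\rho$ or is the last.

Finally, the duality gap at $x(\varepsilon)$ is $m\varepsilon$, and (6) adds at most $\varepsilon\sqrt m/500$. ■

## IV. Gaussian optimality systems

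In this section $B=\bar B+G$ is $m\times n$, with $n\asymp m-n\asymp m$ and $\|\bar B\|_F\le cm$ for a sufficiently small $c$.

We use a density formula of Kac–Rice type [2]. The regularized system below resembles the auxiliary problems of Gaussian min-max comparison [17] and the TAP equations, which were studied by the Kac–Rice method in [7]. We need a comparison that loses only a polynomial factor in probability, because it must control individual coordinates.

### A. Determinants

For a positive definite $m\times m$ matrix $T$ and $\tau,\ell>0$, define

$$J=\det T\,\det(B^tT^{-1}B),\qquad \Delta(\tau,\ell)=(\ell/\tau)^n\det\big(T+\tau I+\tau\bar B\bar B^t/\ell\big).$$

*Lemma 4.1:*

a) $\mathbb EJ^2\le(n+1)^4(\mathbb EJ)^2$.

b) The function $e^{-\ell}\Delta(\tau,\ell)$ has a unique maximizer $\ell(\tau)\in[n/2,n]$, which is continuous in $\tau$. Its maximum $\Omega(\tau)$ satisfies $\mathbb EJ\le4n\,\Omega(\tau)$.

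c) We have $\mathbb EJ\le4ne^{-cm}\Omega(\tau)$ unless

$$\operatorname{tr}\tau(T+\tau I)^{-1}\ge n/2\quad\text{and}\quad\operatorname{tr}T(T+\tau I)^{-1}\ge(m-n)/2.\tag{7}$$

*Proof:* First consider an $n\times n$ Gaussian matrix whose mean has arbitrary singular values $\sigma_1\ge\dots\ge\sigma_n$. Rotate the mean to be diagonal. The principal minors of $G$ are orthogonal in $L^2$, and one of order $k$ has second moment $k!$. Hence

$$M:=\mathbb E\det{}^2=\int_0^\infty e^{-\ell}\prod_i(\ell+\sigma_i^2)\,d\ell.\tag{8}$$

Let $M_i$ be this integral with factor $i$ omitted. Integration by parts gives $M\ge\sum_iM_i\ge nM_1$.

Given the first column $b$, the determinant is $\pm\|b\|$ times a Gaussian determinant of order $n-1$. The mean of the smaller matrix has singular values at most $\sigma_2,\dots,\sigma_n$. So $\mathbb E[\det^2\mid b]=b^tUb$ with $0\preceq U\preceq M_1I$. Writing $\bar b=\mathbb Eb$,

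$$\operatorname{Var}(b^tUb)=2\operatorname{tr}U^2+4\bar b^tU^2\bar b\le4M_1M\le4M^2/n .$$

Induction on $n$ gives $\mathbb E\det^4\le M^2\prod_{j\le n}(1+4/j)\le(n+1)^4M^2$.

Now rotate $T$ to be diagonal. By Cauchy–Binet, $J$ is a positive combination of squared maximal minors of $B$. Minkowski's inequality proves a).

Put $Y=T^{-1/2}(\ell I+\bar B\bar B^t)T^{-1/2}$. Cauchy–Binet and (8) give

$$\mathbb EJ=\det T\int_0^\infty e^{-\ell}\sum_{|\mathcal I|=n}\det Y_{\mathcal I\mathcal I}\,d\ell\le\int_0^\infty e^{-\ell}\Delta(\tau,\ell)\,d\ell,$$

since the sum is at most $(\ell/\tau)^n\det(I+\tau Y/\ell)$.

We can write $\Delta=\Omega_0(\tau)\det(\ell I+K)$, where

$$\Omega_0(\tau)=\tau^{-n}\det(T+\tau I),\qquad K=\tau\bar B^t(T+\tau I)^{-1}\bar B\preceq\bar B^t\bar B .$$

The logarithmic derivative of $e^{-\ell}\Delta$ is $\operatorname{tr}(\ell I+K)^{-1}-1$. It is strictly decreasing, nonnegative at $n/2$ by Jensen's inequality, nonpositive at $n$, and at most $-1/2$ beyond $2n$. This proves b).

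The arithmetic-geometric mean inequality gives

$$1\le\frac{\Omega(\tau)}{(n/e)^n\,\Omega_0(\tau)}\le\exp(\|\bar B\|_F^2/n).$$

If $t_i$ are the eigenvalues of $\tau(T+\tau I)^{-1}$, then

$$\frac{\Omega_0(2\tau)}{\Omega_0(\tau)}=2^{-n}\prod_i(1+t_i),\qquad\frac{\Omega_0(\tau/2)}{\Omega_0(\tau)}=2^{n-m}\prod_i(2-t_i).$$

When (7) fails, one of these ratios is at most $(\sqrt e/2)^{\min(n,m-n)}$. Applying b) at $2\tau$ or $\tau/2$ proves c). ■

### B. The law of the solution

Let $F$ be a smooth map from a convex open subset of $\mathbb R^m$ to $\mathbb R^m$, with $T=-F'(q)$ symmetric positive definite. Consider

$$Bp=F(q),\qquad B^tq=0.\tag{9}$$

Assume that (9) has a solution whenever $B$ has rank $n$, and that $p,q\ne0$ almost surely. The solution is unique by monotonicity.

The vector $q$ lies on $\Sigma=\{q\ne0:q^tF(q)=0\}$. This is a smooth hypersurface, because its normal $F-Tq$ satisfies $q^t(F-Tq)<0$.

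For fixed $(p,q)$, equations (9) are linear in $B$. Let $\mathbb E_{p,q}$ refer to the Gaussian law conditioned on these linear equations. With $\hat p=p/\|p\|$ and $\hat q=q/\|q\|$, they determine

$$Z=\|G\hat p\|^2+\|G^t\hat q\|^2-(\hat q^tG\hat p)^2 .$$

*Lemma 4.2:* The solution of (9) has on $\mathbb R^n\times\Sigma$ the density

$$\frac{(2\pi)^{-(m+n-1)/2}\,e^{-Z/2}\ \mathbb E_{p,q}J}{\|p\|^{m-1}\|q\|^{n-1}\|F(q)-Tq\|}.\tag{10}$$

Given the solution, $B$ has density $J/\mathbb E_{p,q}J$ relative to the conditioned Gaussian law. Moreover $\mathbb E_{p,q}J\le(1+Z)^2\,\mathbb EJ$, with $T$ held fixed on the right.

*Proof:* Differentiating (9) gives

$$(dB\,p,\ dB^tq)=-\mathcal J(dp,dq),\qquad \mathcal J(dp,dq)=(B\,dp+T\,dq,\ B^tdq),$$

and $|\det\mathcal J|=J$.

The map $dB\mapsto(dB\,p,dB^tq)$ is onto the hyperplane orthogonal to $\nu=(q,-p)$. Its nonzero singular values have product $\|p\|^{m-1}\|q\|^{n-1}\|\nu\|$. Since $\mathcal J^t\nu=(0,Tq-F)$, the map $\mathcal J$ sends the tangent space of $\mathbb R^n\times\Sigma$ onto that hyperplane, with volume factor $J\|\nu\|/\|F-Tq\|$.

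The normal Jacobian of $B\mapsto(p,q)$ is therefore $\|p\|^{m-1}\|q\|^{n-1}\|F-Tq\|/J$. The coarea formula yields the first two claims.

In orthonormal bases beginning with $\hat p$ and $\hat q$, the conditioning fixes the first row and the first column of $G$. The squares of these entries sum to $Z$. Each maximal minor of $T^{-1/2}B$ is a multilinear polynomial of degree at most two in them, and multilinear monomials are orthonormal. By Cauchy–Schwarz, the square of the minor is at most $(1+Z)^2$ times its mean square over those entries. Sum over the minors and average over the remaining entries. ■

### C. Comparison with a regularized system

Let now $F=F_\lambda=F_0+\lambda F_1$. The scalar $\lambda$ is independent of $G$ and uniform on a subinterval of $[0,2]$ of length at least $1/4$. The assumptions of Section IV-B are to hold for each $\lambda$.

Fix a constant $K_0$ and a number $L\ge\log m$. Call the solution *tame* if $Z\le18m$ and

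$$\|p\|^{\pm1},\ \|q\|^{\pm1},\ \|T^{\pm1}\|,\ \|F_1(q)\|,\ \|F_1'(q)\|,\ |q^tF_1(q)|^{-1}\ \le\ e^{K_0L}.$$

For a parameter $\omega=(\lambda',\tau,\ell,\alpha,\beta)$, define $\Gamma_\omega(p,q)=(g,h)$ by

$$F_{\lambda'}(q)-\bar Bp-\tau q=\alpha g,\qquad(\ell/\tau)p-\bar B^tq=\beta h.\tag{11}$$

The next result allows us to treat $g$ and $h$ as standard Gaussian vectors.

*Proposition 4.3:* There is a $C_1=C_1(\delta,K_0)$ for which the following holds when $L\le m/C_1$. For each $\omega$, fix a set $\mathcal B_\omega\subset\mathbb R^{m+n}$ of standard Gaussian measure at most $e^{-C_1L}$. Outside an event of probability $e^{-10L}$, a tame solution admits an $\omega$ with $\Gamma_\omega(p,q)\notin\mathcal B_\omega$ and

$$\begin{gathered}|\lambda'-\lambda|\le m^{-2},\quad n/2\le\ell\le n,\quad\alpha\asymp\|p\|,\quad\beta\asymp\|q\|,\quad\tau\beta\asymp\sqrt m\,\alpha,\\ \operatorname{tr}\tau(T+\tau I)^{-1}\gtrsim m,\qquad\operatorname{tr}T(T+\tau I)^{-1}\gtrsim m.\end{gathered}\tag{12}$$

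The constants in (12) do not depend on $K_0$.

*Proof:* Here $O(L)$ may depend on $K_0$. Eliminating $p$ from (11) leaves a strictly monotone equation in $q$, so $\Gamma_\omega$ is injective. Its Jacobian is $\alpha^{-m}\beta^{-n}\Delta(\tau,\ell)$, with $\Delta$ formed from $-F'_{\lambda'}(q)$. Hence

$$D_\omega(p,q)=(2\pi)^{-(m+n)/2}\alpha^{-m}\beta^{-n}\Delta(\tau,\ell)\,e^{-\|\Gamma_\omega(p,q)\|^2/2}$$

has integral at most one.

On the tame set, $\lambda=-q^tF_0/q^tF_1$ is a function of $q$, with gradient of norm $\|F-Tq\|/|q^tF_1|$. There $(p,q)$ has a Lebesgue density $D$. It is at most four times (10), with $\|F-Tq\|$ replaced by $|q^tF_1|$.

Fix a tame point, and put $k=\|q\|/\|p\|$ and $\gamma=\hat q^tG\hat p=-\hat q^t\bar B\hat p$. By continuity there is a $\tau>0$ with

$$\tau k-\frac{\ell(\tau)}{\tau k}=\gamma.$$

Since $\gamma^2\le Z\le18m$, we have $\tau k\asymp\sqrt m$. Take $\omega_0=(\lambda,\tau,\ell(\tau),\|p\|,\|q\|)$. Then

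$$g=G\hat p-\tau k\,\hat q,\qquad h=G^t\hat q+\frac{\ell}{\tau k}\,\hat p,$$

and expanding the squares gives $\|g\|^2+\|h\|^2=Z+2\ell$. By Lemma 4.2,

$$\frac{D}{D_{\omega_0}}\le\frac{4\sqrt{2\pi}\,\|p\|\|q\|}{|q^tF_1|}\,(1+Z)^2\,\frac{\mathbb EJ}{\Omega(\tau)} .$$

By Lemma 4.1 this is at most $e^{O(L)}$, and at most $e^{O(L)-cm}$ if (7) fails.

The last four coordinates of $\omega_0$ lie between $e^{-O(L)}$ and $e^{O(L)}$. By tameness, the gradient of $\log D_\omega(p,q)$ in $\omega$ is at most $e^{O(L)}$ within distance $e^{-O(L)}$ of $\omega_0$. We may therefore round $\omega_0$ to a fixed grid of $e^{O(L)}$ parameters, changing $D_\omega$ by at most a factor two. If (7) holds, the rounded parameter satisfies (12).

At every tame point where no grid parameter has the required properties, it follows that

$$D\le e^{O(L)}\sum_{\omega\text{ in the grid}}D_\omega\,\big(1_{\{\Gamma_\omega\in\mathcal B_\omega\}}+e^{-cm}\big).$$

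Integrate, and take $C_1$ large. ■

## V. Speed of the perturbed trajectory

### A. Regular points

*Lemma 5.1:* Let $R^2\le n/4$. Suppose that all but $\delta m/4$ rows of $\bar A$ have norm at most $R_0$, where $R_0\ge1$. With probability $1-Ce^{-cm}$, for every $\rho\in(0,1)$:

a) $\|\bar A^tw\|\le3\sqrt m\,\|w\|$;

b) $|w_i|\ge c(1-\rho)/R_0$ for at least $cm$ indices;

c) $|a_i|\ge c(1-\rho)$ for at least $cm$ indices.

*Proof:* Part a) follows from $\bar A^tw=-G^tw$ and (5). Below, $\epsilon$ is a small constant.

If $|w_i|\le\epsilon(1-\rho)/(2R_0)$, the identity $a_i-(1-\rho)=-\rho w_i/y_i$ gives $|a_i/(1-\rho)-1|\le\epsilon/R_0$. So if b) fails, the polytope

$$\{\xi:\ |A_i\xi-1|\le\epsilon/R_0\ \text{ for } i\in\mathcal I\}$$

is nonempty for some set $\mathcal I$ of at least $n+\delta m/2$ rows whose means have norm at most $R_0$. It has a vertex $\xi$, determined by $n$ rows and $n$ signs.

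Given those rows, the other numbers $A_i\xi$ are independent normals with standard deviation $\|\xi\|$ and means at most $R_0\|\xi\|$ in absolute value. Such a density is at most $2R_0$ on $[1/2,\infty)$. A union bound gives failure probability at most $4^m(4\epsilon)^{\delta m/2}$.

Similarly, $w_i-(1-\rho)=-\rho a_i/s_i$. If c) fails, some $w'\in\ker A^t$ satisfies $|w_i'-1|\le\epsilon$ on a set $\mathcal I$ with $|\mathcal I^c|\le n/4$.

Let $\mathcal V$ be spanned by the right singular vectors of $\bar A$ with singular value at most $\sqrt m$. Its codimension is at most $R^2$, so $\mathcal V'=\mathcal V\cap\ker A_{\mathcal I^c}$ has dimension at least $n/2$. Under (5),

$$\|\Pi_{\mathcal V'}A_{\mathcal I}^t\mathbf 1\|=\|\Pi_{\mathcal V'}A_{\mathcal I}^t(\mathbf 1-w'_{\mathcal I})\|\le4\epsilon m .$$

Given $A_{\mathcal I^c}$, the vector on the left is Gaussian on $\mathcal V'$ with covariance $|\mathcal I|$ times the identity. The inequality thus has probability at most $(C\epsilon)^{n/2}$. Sum over the at most $2^m$ sets $\mathcal I$. ■

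For the rest of this section fix $\rho\in(0,1)$, put $L=\log(m/\rho)$, and assume

$$R^2+L\le cm\tag{13}$$

with $c$ small. Call $(x,w)$ *regular* if a), b) and c) hold with $R_0=R$.

### B. Conditioning on the current point

System (3) is an instance of (9), with $T=S^2/\rho$. Condition on a regular solution $(x,w)$, and define

$$\mathcal F=\{a,w\}^\perp,\qquad\mathcal E=\{S^{-1}a,\,Sw\}^\perp,\qquad\Lambda=\Pi_{\mathcal E}S^{-1}:\mathcal F\to\mathcal E .$$

For $b\in\mathcal F$ we have $S^{-1}b\perp Sw$ and $Sb\perp S^{-1}a$. Also $S^{-1}a\perp Sw$. It follows that $\Lambda^{-t}=\Pi_{\mathcal E}S$ on $\mathcal F$, and (4) gives $\|\Lambda^{\pm1}\|\le2m/\rho$.

Let $B$ and $\bar B$ be the restrictions of $\Pi_{\mathcal F}A$ and $\Pi_{\mathcal F}\bar A$ to $x^\perp$. They have size $(m-2)\times(n-1)$. The range of $S^{-1}A$ is the orthogonal sum of the line through $S^{-1}a$ and the range of $\Lambda B$. With $P_0$ the projector on that line,

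$$u=P_0\mathbf 1+\Pi_{\operatorname{range}\Lambda B}\,f,\qquad f=\Pi_{\mathcal E}\mathbf 1.\tag{14}$$

For the same reason,

$$\det(A^tS^{-2}A)=\|S^{-1}a\|^2\,\|x\|^{-2}\det(B^t\Lambda^t\Lambda B).$$

By Lemma 4.2, the conditional law of $B$ is the law of $\bar B+G$ weighted by the last determinant. Lemma 4.1a) and Cauchy–Schwarz give, for every event $\mathcal A$ concerning $B$,

$$\Pr(\mathcal A\mid x,w)\le n^2\,\Pr\nolimits_{\bar B+G}(\mathcal A)^{1/2}.\tag{15}$$

### C. A deterministic substitute for the projection

For $\tau>0$ and $\ell\asymp m$, put

$$\Theta=I+\bar B\bar B^t/\ell,\qquad X=\tau\Lambda\Theta\Lambda^t,\qquad P=P_0+X(I+X)^{-1}\Pi_{\mathcal E},\qquad Q=I-P.$$

Then $0\preceq P\preceq I$. We compare $P$ with the diagonal weights given by

$$d_i=\frac{\sqrt\tau}{s_i},\qquad\pi_i=\frac{d_i^2}{1+d_i^2},\qquad\bar\pi_i=1-\pi_i,\qquad r_i=\sqrt{\pi_i\bar\pi_i}.$$

Write $\|z\|_\pi^2=\sum\pi_iz_i^2$, and likewise for $\bar\pi$. Call $\tau$ *balanced* if $\sum\pi_i\gtrsim m$ and $\sum\bar\pi_i\gtrsim m$.

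*Lemma 5.2:* The trace norm of $P-\operatorname{diag}(\pi)$ is at most $\|r\|^2/2+4$. Consequently, $\tau$ is balanced if and only if $\operatorname{tr}P\gtrsim m$ and $\operatorname{tr}Q\gtrsim m$. Moreover $\|r\|^2\le2\operatorname{tr}PQ+8$.

*Proof:* Let $D=\operatorname{diag}(d)$, $\Theta_1=I+\bar A\Pi_{x^\perp}\bar A^t/\ell$ and $Q_1=(I+D\Theta_1D)^{-1}$. Then $Q_1\preceq\operatorname{diag}(\bar\pi)$. By (13), the diagonal entries of $\Theta_1$ are at most $3/2$, so

$$(Q_1)_{ii}\ge(1+\tfrac32d_i^2)^{-1}\ge\bar\pi_i-r_i^2/2 .$$

Thus $\operatorname{diag}(\bar\pi)-Q_1$ has trace norm at most $\|r\|^2/2$.

If $z$ and $\Theta_1z$ both lie in $\mathcal F$, then $\Theta_1z=\Theta z$, and both $Q$ and $Q_1$ send $D\Theta_1z+D^{-1}z$ to $D^{-1}z$. So $Q-Q_1$ has rank at most four and norm at most one. This proves the trace norm bound.

The two consequences follow from $\|r\|^2\le\min\{\sum\pi_i,\sum\bar\pi_i\}$ and

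$$\operatorname{tr}PQ-\|r\|^2=\operatorname{tr}\big[(P-\operatorname{diag}\pi)(I-P-\operatorname{diag}\pi)\big].\qquad■$$

*Lemma 5.3:* If $\tau$ is balanced, then $\rho^2\lesssim\tau\lesssim1$ and

$$\mathbf 1^tPQ\mathbf 1\lesssim R^2(1+\operatorname{tr}PQ),\qquad\|P\mathbf 1\|_\infty\lesssim\frac R{1-\rho}.\tag{16}$$

*Proof:*

*1) The weights.* Put $\tau^*=\rho^2/\tau$. Then $r_is_i=\sqrt\tau\,\bar\pi_i$ and $r_iy_i=\sqrt{\tau^*}\,\pi_i$. By (4) and Cauchy–Schwarz,

$$\Big(\sum\bar\pi_i\Big)^2\le2m\sum\bar\pi_i/s_i\le2m^{3/2}\|r\|/\sqrt\tau .$$

Hence $\tau\lesssim\|r\|^2/m\le1$, and symmetrically $\tau^*\lesssim\|r\|^2/m$. It follows that

$$\|ra\|_\infty+\|rw\|_\infty\lesssim1,\qquad\|ra\|_1+\|rw\|_1\lesssim\sqrt m\,\|r\|.\tag{17}$$

Next, $\sqrt m\,\|a\|_\pi\ge\sum\pi_ia_i=\sum\pi_i-\sqrt\tau\sum r_i$. So $\|a\|_\pi\gtrsim\sqrt m$ when $\tau$ is below a small constant. Likewise $\|w\|_{\bar\pi}\gtrsim\sqrt m$ when $\tau^*$ is small.

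Suppose instead that $\tau\gtrsim1$. By (4), at least half of the indices in Lemma 5.1c) have $s_i\lesssim1$, and hence $\pi_i\gtrsim1$. The same argument applies to $w$, using Lemma 5.1b). In all cases,

$$\|a\|_\pi\gtrsim(1-\rho)\sqrt m,\qquad\|w\|_{\bar\pi}\gtrsim(1-\rho)\sqrt m/R.\tag{18}$$

*2) An energy identity.* Let $z=\sqrt\tau\,\Lambda^t\Pi_{\mathcal E}Q\mathbf 1\in\mathcal F$ and $\xi=\bar B^tz/\ell\in x^\perp$. The definitions give scalars $\theta_1,\theta_2$ such that

$$P\mathbf 1=d\,(z+\chi),\qquad Q\mathbf 1=(z+\theta_2w)/d,\qquad\chi=\bar B\xi+\theta_1a .$$

Here $w\perp z$, $w\perp\chi$ and $z^t\chi=\ell\|\xi\|^2$. Therefore

$$\mathbf 1^tPQ\mathbf 1=\|z\|^2+\ell\|\xi\|^2 .$$

Multiplying $P\mathbf 1+Q\mathbf 1=\mathbf 1$ by $r$ gives

$$z+\pi\chi+\theta_2\bar\pi w=r,\qquad\text{and so}\qquad P\mathbf 1=\pi+r(\chi-\theta_2w).\tag{19}$$

The scalar product of the first equation with $\chi+\theta_2w$ is

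$$W:=\ell\|\xi\|^2+\|\chi\|_\pi^2+\|\theta_2w\|_{\bar\pi}^2=r^t\chi+\theta_2r^tw.\tag{20}$$

Cauchy–Schwarz gives $W\le m$.

*3) The first bound.* If $\|r\|^2\gtrsim m$, use $\mathbf 1^tPQ\mathbf 1\le m/4$ and Lemma 5.2.

Otherwise $\tau$ and $\tau^*$ are small, so $\|a\|_\pi,\|w\|_{\bar\pi}\gtrsim\sqrt m$. Since $\|\bar B\|\le R\sqrt m$,

$$\|\bar B\xi\|\lesssim R\sqrt W,\qquad|\theta_1|\lesssim R\sqrt{W/m},\qquad|\theta_2|\lesssim\sqrt{W/m}.$$

Now (17) and (20) give $W\lesssim R\|r\|\sqrt W$. So $W\lesssim R^2\|r\|^2$, and (19) gives $\|z\|\lesssim R\|r\|$. Conclude by Lemma 5.2.

*4) The second bound.* From $W\le m$ we get $\|\xi\|\lesssim1$, so $\|\bar A\xi\|_\infty\lesssim R$. Write $\chi=\bar A\xi+\theta_3a+\theta_4w$, where $-\theta_4w$ is the projection of $\bar A\xi$ on $w$. Lemma 5.1a) gives $\|\theta_4w\|\lesssim\sqrt m$. Also

$$\|\theta_3a\|_\pi\le\|\chi\|_\pi+\|\bar A\xi\|\lesssim R\sqrt m,\qquad\|\theta_2w\|_{\bar\pi}\le\sqrt m .$$

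By (18), $|\theta_2|+|\theta_3|+|\theta_4|\lesssim R/(1-\rho)$. Insert this in (19) and use (17). ■

### D. Fluctuations

The comparison will express $u$ as $P\mathbf 1$ plus a Gaussian vector of unknown amplitude. The relation $u^t(\mathbf 1-u)=0$ controls this vector.

*Lemma 5.4:* Let $\tau$ be balanced and let $C_1$ be a constant. Let $\eta$ be a centered Gaussian vector whose covariance lies between $cV^2PQ$ and $CV^2PQ$, for some $V>0$. If the constant in (13) is small enough, then outside an event of probability $e^{-C_1L}$,

$$(P\mathbf 1+\eta)^t(Q\mathbf 1-\eta)\ge-1\quad\Longrightarrow\quad\|\eta\|_\infty\lesssim R\sqrt L .$$

The implied constant depends also on $C_1$.

*Proof:* Write $P_t,Q_t$ for the matrices obtained with $t$ in place of $\tau$. For $\kappa\ge2$ let

$$\mathcal M=P_{\kappa\tau}-P_{\tau/\kappa}=\int_{\tau/\kappa}^{\kappa\tau}P_tQ_t\,\frac{dt}t .$$

Where $PQ$ has eigenvalue $\mu$, the matrix $\mathcal M$ has eigenvalue

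$$\frac{(\kappa^2-1)\mu}{\kappa+(\kappa-1)^2\mu}\asymp\min\{1,\kappa\mu\}.$$

Choose the least $\kappa\ge2$ with $\operatorname{tr}\mathcal M\ge C_2L$, where $C_2$ is a large constant. It exists because $\operatorname{tr}\mathcal M\to m-2$ as $\kappa\to\infty$.

Every $t$ in the integral is balanced. This is clear if $\kappa=2$, and otherwise $\operatorname{tr}P_t$ varies by only $C_2L$. Lemma 5.3 then gives $\log\kappa\lesssim L$. Integrating (16),

$$M:=\mathbf 1^t\mathcal M\mathbf 1\lesssim R^2\operatorname{tr}\mathcal M .$$

Split $(Q-P)\mathbf 1=b'+b''$, where $b'$ is the component in the eigenspaces with $\kappa\mu\ge1$. Then $\|b'\|^2\lesssim M$ and $b''^{\,t}PQb''\lesssim M/\kappa$. With the required probability,

$$\|\eta\|^2\gtrsim\frac{V^2\operatorname{tr}\mathcal M}{\kappa},\qquad|\eta^tb''|\lesssim V\sqrt{LM/\kappa},\qquad\|\eta\|_\infty\lesssim V\sqrt L.\tag{21}$$

The last two are Gaussian tail bounds. For the first, the covariance of $\eta$ dominates $cV^2\mathcal M/\kappa$. A sum of independent $\chi_1^2$ variables with weights in $[0,1]$ and total weight $k$ falls below $k/2$ with probability at most $e^{-k/16}$.

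The first two bounds in (21) give $|\eta^t(Q-P)\mathbf 1|\lesssim\|\eta\|\sqrt M$. The hypothesis reads

$$\|\eta\|^2\le1+\mathbf 1^tPQ\mathbf 1+\eta^t(Q-P)\mathbf 1,$$

so $\|\eta\|^2\lesssim1+M\lesssim R^2\operatorname{tr}\mathcal M$.

If $\kappa>2$, then $\operatorname{tr}\mathcal M=C_2L$ and we are done. If $\kappa=2$, the first bound in (21) gives $V\lesssim R$, and the third bound concludes. ■

### E. Proof of Theorem 2.1

We show that, for each fixed $\rho\in(0,1)$, with probability $1-O(m^{-3})$,

$$\|u\|_\infty\lesssim R\Big(\sqrt L+\frac1{1-\rho}\Big).\tag{22}$$

If (13) fails, this follows from $\|u\|\le\sqrt m$. Otherwise, condition on a regular $(x,w)$. If $\|f\|\le1$, take the $\tau$ with $\sum\pi_i=m/2$. Then (14) gives $\|u-P\mathbf 1\|\le2$, and Lemma 5.3 applies.

Assume $\|f\|>1$. By (15), it suffices to prove (22) for $B=\bar B+G$ with failure probability $O(e^{-10L})$. Apply Proposition 4.3 to

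$$F_\lambda(q)=\lambda f_1-Tq,\qquad f_1=\Lambda^{-1}f,\quad T=(\Lambda^t\Lambda)^{-1},\quad\lambda\in[1,2].$$

By (14), the solution satisfies $\Lambda^{-t}q=\lambda\,\Pi_{\mathcal E}(\mathbf 1-u)$.

We check tameness. The bounds on $T^{\pm1}$ and $f_1$, and the upper bound on $\|q\|$, follow from $\|\Lambda^{\pm1}\|\le2m/\rho$. Next,

$$B^tT^{-1}Bp=\lambda B^tT^{-1}f_1 .$$

The Gaussian vector on the right has norm at least $e^{-O(L)}$, except with probability $e^{-10L}$. Under (5) this bounds $\|p\|$ from below. Applying (5) to the projection of $B$ on $f_1^\perp$ gives $\|p\|\lesssim\|Tq\|$, which bounds $\|p\|$ from above and $\|q\|$ from below. Finally, $q^tf_1=q^tTq/\lambda$, and the bound on $Z$ follows from (5).

For a parameter $\omega$, eliminating $p$ from (11) gives

$$\frac{\Lambda^{-t}q}{\lambda'}=(I+X)^{-1}f-\eta,\qquad\eta=\frac1{\lambda'}(I+X)^{-1}\Lambda\Big(\alpha g+\frac{\tau\beta}{\ell}\bar Bh\Big).$$

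Suppose that $\lambda'\asymp1$, $\ell\asymp m$, $\tau\beta\asymp\sqrt m\,\alpha$, and that the trace conditions in (12) hold. Lemma 5.2, applied with $\bar A=0$, shows that $\tau$ is balanced. For standard Gaussian $(g,h)$, the covariance of $\eta$ is comparable to $(\alpha^2/\tau)PQ$. Let $\mathcal B_\omega$ be the exceptional set of Lemma 5.4. For all other $\omega$, let it be empty.

For the $\omega$ supplied by Proposition 4.3,

$$\|P\mathbf 1+\eta-u\|\le|1-\lambda/\lambda'|\sqrt m\lesssim m^{-3/2}.$$

Since $u^t(\mathbf 1-u)=0$, the hypothesis in Lemma 5.4 holds. That lemma and (16) prove (22).

On the exceptional event we use $\|u\|_\infty\le\sqrt m$. Thus

$$\mathbb E\|u(\rho)\|_\infty\lesssim R\sqrt{\log(m/\rho)}+\min\{\sqrt m,\ R/(1-\rho)\}.$$

Integration gives $\mathbb E\mathcal L(\varepsilon)\lesssim R\log^{3/2}(m/\varepsilon)$. We also always have $\mathcal L(\varepsilon)\le\sqrt m\log(1/\varepsilon)$. Proposition 3.1 completes the proof. ■

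## VI. Limits of high order variants

We prove Theorem 2.2 by folding a slowly moving coordinate repeatedly. Folding goes back to Ben-Tal and Nemirovski [3], and Huiberts, Lee and Zhang [10] used it for smoothed lower bounds on the simplex method. Steering the trajectory with repeated constraints is the idea of [4]. Here the folds must survive noise that is longer than the rows themselves.

### A. The program

Put $L=\log m$, and now let $R=\min\{1/\sigma,\sqrt m/L\}$. We may assume $N\ge1$, so that $R\ge NL^{11}$. Let $K=\lfloor\log_2(R/L^{10})\rfloor$. Then $2\le K\le L$ and $2^{K-1}\ge N$. Set

$$b_k=L^{-3}2^{-k}(2K-k),\qquad f_k=2^{-k}(K+1-k).$$

These satisfy

$$b_{k-1}-2b_k=L^{-3}2^{1-k},\qquad f_k-\sum_{k<j\le K}f_j\ge2^{-k}.\tag{23}$$

Name $K+2$ of the coordinates of $x$ as $z,t_*,t_1,\dots,t_K$. Abbreviate

$$t_0=b_0(C_0L^{-3}z-2t_*),$$

where the constant $C_0$ is chosen below. The rows of $\bar A$ are the following linear forms.

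| Rows | Number of copies | $\bar A_ix$ |
|---|---|---|
| folding rows $(k,\pm)$, $1\le k\le K$ | $M=\lceil L^5m/R^2\rceil$ each | $\frac R2(\pm t_{k-1}-t_k-b_kt_*)$ |
| force rows | $\lceil m/L^3\rceil$ | $-L^2z+t_*-\sum_{k=1}^Kf_kt_k$ |
| bulk rows | the remaining $m-o(m)$ | $z$ |

For large $m$, every row has norm at most $R$.

We work on $\rho\in[1/2,1-\eta_1]$, where the constant $\eta_1\le1/4$ is chosen after $C_0$. Then $m$ is taken large in terms of both.

### B. The effect of the noise

*Lemma 6.1:* With probability at least $1-1/m$, for every $\rho\in[1/2,1-\eta_1]$ we have

$$\mathbf 1^tw\asymp(1-\rho)m,\qquad\|x\|\lesssim1,\qquad\|w\|\lesssim\sqrt m,$$

and there are $\tau\asymp1$ and $\ell\asymp m$ such that

$$\|\tau y-s-\bar Ax\|_\infty\lesssim\sqrt L,\qquad\|\ell x-\tau\bar A^tw\|_\infty\lesssim\sqrt{mL}.\tag{24}$$

The constants do not depend on $C_0$ or $\eta_1$.

*Proof:* From $a^tw=0$ we obtain

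$$(1-\rho)\mathbf 1^tw=\rho\sum w_i^2/y_i,\qquad(1-\rho)\mathbf 1^ta=\rho\sum a_i^2/s_i,\qquad\mathbf 1^t(a+w)=(1-\rho)m .$$

Lemma 5.1b) applies with $R_0=1$, and $y_i\le1+|w_i|$. This gives the estimate on $\mathbf 1^tw$.

Apply Proposition 4.3 to (3), with $\lambda=\rho$ uniform on the interval and $F_1=-\mathbf 1/y$. Tameness follows from (4), (5), Lemma 5.1 and $|w^tF_1|=\mathbf 1^tw/\rho$.

List the bulk rows first. Let $\mathcal B_\omega$ be the complement of the set where

$$\|g\|_\infty,\ \|h\|_\infty\le C\sqrt L\qquad\text{and}\qquad\sum_{j\le m/4}|g_{2j}-g_{2j-1}|\ge m/8 .$$

Its Gaussian measure is small enough when $C$ and $m$ are large.

The two traces in (12) are at most $\sqrt\tau\,\mathbf 1^ty$ and $\mathbf 1^ts/\sqrt\tau$, so $\tau\asymp1$. By (11),

$$\alpha g=a-\bar Ax-\tau w+O(1/m)$$

in each coordinate. Taking differences between paired bulk rows gives $\alpha m\lesssim\|a\|_1+\|w\|_1+1\lesssim m$. Hence $\|x\|\asymp\alpha\lesssim1$ and $\|w\|\asymp\beta\lesssim\sqrt m$. Now (24) follows from (11).

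By Markov's inequality, with probability $1-m^{-5}-Ce^{-cm}$ these conclusions hold outside a set of $\rho$ of measure $m^{-5}$. By (4) and (5), the functions $x$, $s$ and $y$ are $O(m^{3/2})$-Lipschitz on the interval. The conclusions therefore extend to every $\rho$. ■

### C. Proof of Theorem 2.2

We work on the event of Lemma 6.1. Since $\tau y_is_i\lesssim1$, the first bound in (24) gives

$$s_i=(-\bar A_ix)_++O(\sqrt L),\qquad\tau w_i=-(\bar A_ix)_++O(\sqrt L).\tag{25}$$

*1) The slow coordinate.* Because $\|w\|\lesssim\sqrt m$, the bulk rows account for all but $o(m)$ of $\mathbf 1^tw$. The folding rows contribute at most $RC_0b_0L^{-3}\sqrt M\,\|w\|=o(m)$ to the $z$-coordinate of $\bar A^tw$. So (24) gives

$$\ell z=\tau\mathbf 1^tw-L^2\tau\sum_{\text{force}}w_i+o(m).$$

As $w_i\le1$, we get $z\gtrsim1-\rho$. The force rows then have $\bar A_ix\le-c\eta_1L^2+O(L)$, so their slacks tend to infinity and their $w_i$ tend to 1. Consequently

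$$z\asymp1-\rho,\qquad\mu:=\frac\tau\ell\sum_{\text{force}}w_i\asymp L^{-3},$$

with constants independent of $C_0$ and $\eta_1$.

Choose $C_0$ so that $C_0L^{-3}z\ge4\mu$ at $\rho=1/2$. Then choose $\eta_1$ so that $C_0L^{-3}z\le\mu/2$ at $\rho=1-\eta_1$. Both depend only on $\delta$.

*2) Equations for the folds.* Put $\gamma=MR^2/(4\ell)\asymp L^5$ and

$$\nu_k^\pm=\gamma(\pm t_{k-1}-t_k-b_kt_*)_+,\qquad\nu_k=\nu_k^++\nu_k^-,\qquad\nu_{K+1}^\pm=0 .$$

By (24) and (25),

$$\nu_k=f_k\mu+t_k+(\nu_{k+1}^+-\nu_{k+1}^-)+\epsilon_k\qquad(1\le k\le K),\tag{26}$$

$$t_*=\mu+\sum_{k=1}^Kb_k\nu_k+2b_0(\nu_1^+-\nu_1^-)+\epsilon_* .\tag{27}$$

All the errors are $O(L^{5.5}/R)=o(2^{-K}\mu/K)$.

Let $T_k=\max_{j\ge k}|t_j|$ and $V_k=\max_{j\ge k}\nu_j$. If $t_j\ge0$, the parenthesis in (26) is nonnegative. Then $\nu_j>0$, which forces $t_j<|t_{j-1}|-b_jt_*$. In all cases, $-t_j\le\nu_j/\gamma+b_jt_*$. Iterating these inequalities, and summing (26), gives

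$$T_k\le|t_{k-1}|+V_k/\gamma+2b_k|t_*|,\qquad V_k\le3f_k\mu+KT_k.\tag{28}$$

Since $K/\gamma\to0$,

$$V_k\lesssim L\big(2^{-k}\mu+|t_{k-1}|+b_k|t_*|\big).\tag{29}$$

In particular $V_1\lesssim L(\mu+|t_*|)$. As $b_0\le2L^{-2}$, equation (27) yields $t_*=(1+o(1))\mu$.

The ratios $\vartheta_k=t_k/t_*$ are therefore continuous in $\rho$. By the choice of $C_0$ and $\eta_1$, the ratio $\vartheta_0$ passes from below $-b_0$ to above $b_0$.

*3) Each level folds the preceding one.* Suppose that $|\vartheta_{k-1}|\le b_{k-1}$. Then (28) and (29) give

$$V_k\lesssim L2^{-k}\mu,\qquad T_k\lesssim L^{-2}2^{-k}\mu .$$

From (26) and (23),

$$\nu_k\ge\Big(f_k-\sum_{j>k}f_j\Big)\mu-KT_k-o(2^{-K}\mu)>0 .$$

Together with $\nu_k\le V_k$, this shows

$$0<|\vartheta_{k-1}|-b_k-\vartheta_k\lesssim L^{-4}2^{-k}.\tag{30}$$

By (23), we have $\vartheta_k\ge b_k$ when $|\vartheta_{k-1}|=b_{k-1}$. We also have $\vartheta_k\le-b_k$ when $\vartheta_{k-1}=0$.

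Call an interval of $\rho$ a *lap of level $k$* if $\vartheta_k$ takes the values $b_k$ and $-b_k$ at its two ends. Each lap of level $k-1$ contains two laps of level $k$ with disjoint interiors. Hence there are $2^{K-1}\ge N$ laps of level $K-1$ with disjoint interiors.

*4) Counting arcs.* Take a row $i$ of type $(K,+)$. At the end of a lap where $\vartheta_{K-1}=b_{K-1}$, (30) gives $\bar A_ix>0$, so $s_i\lesssim\sqrt L$ by (25). At the other end,

$$-\bar A_ix\ge Rt_*b_{K-1}/2\gtrsim L^4,$$

so $s_i\gtrsim L^4$. Each lap thus contributes at least one to $\mathcal L(1/2)$, which proves part 1.

On a curve that follows the trajectory within a factor $L$, the affine function $1-A_i\hat x-L^2$ changes sign at least $N$ times. An arc of degree $k$ accounts for at most $k$ of these sign changes. This proves part 2. ■

## VII. Conclusion and future work

Table I collects the number of linear solves needed to halve the barrier parameter from $\rho=1$ in model (2), for the worst $\bar A$.

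**TABLE I. Smoothed number of solves, up to logarithmic factors**

| Noise level | Safeguarded Shamanskii (expectation) | Taylor extrapolation of any order, within a factor $\log m$ (high probability) |
|---|---|---|
| $\sigma\le m^{-1/2}$ | at most $\sqrt m$ | at least $\sqrt m$ |
| $m^{-1/2}\le\sigma\le1$ | at most $1/\sigma$ | at least $1/\sigma$ |

Three restrictions remain. The dimensions must be proportional. The objective is perturbed together with the matrix, so the cost of finding a central starting point is not included. The lower bound does not cover methods whose slacks depart from the trajectory by more than a logarithmic factor. It would also be useful to know whether the upper bound holds for noise that is not Gaussian, since our comparison relies on the exact density (10).

## References

[1] K. M. Anstreicher, J. Ji, F. A. Potra and Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.*, 24(1):176–192, 1999.

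[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

[4] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113:1–14, 2008.

[5] J. Dunagan, D. A. Spielman and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Math. Program.*, 126:315–350, 2011.

[6] J.-P. Dussault. Improved asymptotic analysis for SUMT methods. *Proc. Federated Conference on Computer Science and Information Systems*, 247–253, 2011.

[7] Z. Fan, S. Mei and A. Montanari. TAP free energy, spin glasses and variational inference. *Ann. Probab.*, 49(1):1–45, 2021.

[8] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. SIAM, 1990.

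[9] P. Heeman and A. Forsgren. On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming. arXiv:2507.01866, 2025.

[10] S. Huiberts, Y. T. Lee and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. *Proc. STOC*, 2023.

[11] Y. P. Liu and A. Sidford. Faster divergence maximization for faster maximum flow. arXiv:2003.08929, 2020.

[12] S. Mizuno, M. J. Todd and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.*, 18(4):964–981, 1993.

[13] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[14] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 40:59–93, 1988.

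[15] D. A. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.*, 97:375–404, 2003.

[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.

[17] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*, 2015.

[18] M. J. Todd. Probabilistic models for linear programming. *Math. Oper. Res.*, 16(4):671–693, 1991.

[19] Y. Ye. Toward probabilistic analysis of interior-point algorithms for linear programming. *Math. Oper. Res.*, 19(1):38–52, 1994.
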